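# Exact Round–Efficiency Limits of Subexponential Communication in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility design steers a multi-agent system through local objectives, and its transient performance is the welfare reached after a few rounds of best responses. We compare this with what arbitrary communication can achieve in the same number of rounds. For every set of submodular welfare rules and every number of rounds $\kappa$, we give a variational formula for the best expected efficiency of protocols in which agents take turns in a predetermined order and exchange a number of bits subexponential in the number of resources. Designed utilities approach this optimum when each resource stores two numbers, each agent responds several times per turn, and final actions are drawn by lottery. For the $b$-covering rule of curvature $C$, the optimum is
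$$1-C\binom{\kappa+b}{b}\frac{\kappa^\kappa b^b}{(\kappa+b)^{\kappa+b}}.$$
The same variational formula gives the optimal small-memory $\kappa$-pass streaming ratio for concave coverage under a cardinality constraint. In particular, beating the known ratio $1-(\kappa/(\kappa+1))^\kappa$ for maximum coverage by a constant requires $\Omega(N^{1/\kappa})$ bits on streams of $N$ sets.

## I. Introduction

In sensor coverage, task assignment and related problems, each agent chooses a set of resources, and a resource yields diminishing returns in the number of agents that use it [3]. A standard way to coordinate the agents is to design their utility functions and let them best respond. For welfare rules of curvature at most $C$, suitable utilities make every equilibrium achieve a fraction $1-C/e$ of the optimal welfare [4], [5].

Equilibria can take a long time to reach. Konda, Chandan, Grimsman and Marden [1] therefore asked what can be guaranteed after a fixed number of rounds. They characterized the optimal one-round design for each welfare rule and showed that its efficiency is $1-C/2$ over the curvature class. They also showed that, with fixed local utilities, no finite number of further rounds improves this value (see also [2]).

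These results concern one family of algorithms. They do not say which part of the transient loss comes from best response dynamics and which part comes from having few rounds. Agents could instead announce many alternatives, send arbitrary summaries of their options, or leave the decision to a coordinator with unlimited computing power. We determine the exact limit for all such protocols, provided that the order of play is predetermined and the communication is subexponential in the number of resources.

- Theorem 1 gives the optimal efficiency for every set of submodular welfare rules and every number of rounds. Resource-local utilities with memory come within $1/Q$ of it, using $Q$ best responses per turn and a final lottery.
- Theorem 2 evaluates the optimum for the $b$-covering rules of [1]. The answer is symmetric in $b$ and the number of rounds. Theorem 3 shows that, for every rule, the optimum converges to the Poisson concavity ratio of [7] at a uniform rate.
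- Theorem 4 shows that the same constant is the optimal multi-pass streaming ratio for concave coverage with small memory. This settles the ratio of maximum coverage for every fixed number of passes.

The closest impossibility results come from streaming. Norouzi-Fard et al. [8] approach the ratio $1-(\kappa/(\kappa+1))^\kappa$ in $\kappa$ passes for monotone submodular maximization under a cardinality constraint. Their ratio was known to be optimal for one pass [9] and in the limit of many passes [10]. In between, the strongest bound we know is $1-1/e-1/(20000\kappa)$, proved for oracle objectives and memory at most quadratic in the solution size [11]. For two passes this left the optimum between $5/9$ and about $0.632$. We show that it is $5/9$, already for explicit coverage functions.

Several ingredients have precedents. Building a lottery from successive greedy sweeps is the idea of continuous greedy and its variants [14]–[16]. For set covering, our algorithm is of that type and the new part is the converse. Devanur and Jain [13] found the optimal one-pass ratio of fractional matching for each concave return function, and Kapralov [12] analyzed multi-pass water-filling. Lemma 5 is a hybrid argument in the spirit of [17]. Hiding recursive instances among decoys is a method from auction lower bounds [18], [19], and Lemma 4 reduces to tree pointer jumping [20], [21]. What is new here is the variational formula, together with a utility design and a family of games that both meet it.

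## II. Model

A resource allocation game has agents $\{1,\dots,n\}$ and a finite resource set $\mathcal R$. Agent $i$ has an action set $\mathcal A_i\subseteq 2^{\mathcal R}$ containing $\varnothing$. The welfare of $a\in\mathcal A=\prod_i\mathcal A_i$ is
$$W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),$$
where $|a|_r$ counts the entries of $a$ that contain $r$.

Each rule $w_r$ belongs to a given nonempty set $\mathcal W$. All rules are *submodular*: $w(0)=0<w(1)$, and the increments $w(j+1)-w(j)$ are nonnegative and nonincreasing. The *curvature* of $w$ is $1-\lim_j (w(j+1)-w(j))/w(1)$.

We extend $w$ to $[0,\infty)$ by linear interpolation and write
$$\bar w(y)=\mathbb E\,w(\mathrm{Poi}(y))$$
for its Poisson average. Both functions are concave, nondecreasing and $w(1)$-Lipschitz.

**Definition 1 (Protocol).** In a *$\kappa$-round protocol*, the number of agents, the resources, their rules and a random string are public. The set $\mathcal A_i$ is private to agent $i$.

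In each round every agent takes one turn, on which it writes a message on a public board. The message may be any function of its action set, the public data and the board. The order of turns is fixed in advance for each $n$ and may differ between rounds.

The outcome is any function of the final board and the public data, with infeasible actions replaced by $\varnothing$. The protocol uses $B$ bits if, for each value of the public data, at most $2^B$ boards can occur. It is *subexponential* if $B=2^{o(|\mathcal R|)}$ for each fixed $n$.

The $\kappa$-round walks of [1] are protocols with $\kappa n|\mathcal R|$ bits, even if the utilities are randomized or depend on the entire history. Some limit on communication is needed, since with $n2^{|\mathcal R|}$ bits the agents can publish the whole game.

The efficiency of a protocol is the infimum of $\mathbb E\,W(\text{outcome})/\max_a W(a)$ over games with rules in $\mathcal W$ and positive optimum. We write $\mathrm{Eff}^{\rm com}(\mathcal W;\kappa)$ for the supremum of this quantity over subexponential $\kappa$-round protocols.

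## III. Multiple Round Guarantees

The optimal efficiency is determined by a problem about a single resource. Let $\tau_1,\dots,\tau_\kappa$ be independent exponential random variables of mean one.

**Definition 2 (Demand).** A *demand* is a bounded Borel function $z:[0,\infty)^\kappa\to[0,\infty)$. Let $z_t$ be obtained by averaging $z$ over $\tau_{t+1},\dots,\tau_\kappa$, and set
$$Z=z(\tau_1,\dots,\tau_\kappa),\qquad Y_t=\int_0^{\tau_t}z_t(\tau_1,\dots,\tau_{t-1},x)\,dx.$$

Informally, $Z$ is the number of agents that use the resource in the optimum. Each round narrows down the group containing those agents, and $\tau_t$ measures how far into round $t$ this happens. The load placed on the resource in the meantime is $Y_t$. Define
$$\rho_\kappa(\mathcal W)=\max_{\phi}\ \inf_{w\in\mathcal W}\ \inf_{z:\,\mathbb EZ>0}\ \frac{\mathbb E\,\bar w(\phi_1Y_1+\dots+\phi_\kappa Y_\kappa)}{\mathbb E\,w(Z)},\tag{1}$$
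where $\phi$ ranges over probability vectors. The maximum exists by upper semicontinuity.

**Theorem 1.** *For every set $\mathcal W$ of submodular rules and every $\kappa\ge1$,*
$$\mathrm{Eff}^{\rm com}(\mathcal W;\kappa)=\rho_\kappa(\mathcal W).$$

The optimal utilities come from the value functions of (1). Fix a maximizing $\phi$, write $\rho=\rho_\kappa(\mathcal W)$, and for $w\in\mathcal W$ and $y,P\ge0$ put
$$\Psi_t(y,P)=\inf_z\Big\{\mathbb E\,\bar w\Big(y+\sum_{j>t}\phi_jY_j\Big)+P\,\mathbb EZ-\rho\,\mathbb E\,w(Z)\Big\}.\tag{2}$$
The infimum is over demands that depend only on $\tau_{t+1},\dots,\tau_\kappa$. For an integer $Q\ge1$, the utility rule of round $t$ is
$$u_t(y,P)=Q\big[\Psi_{t-1}(y+\phi_t/Q,\,P)-\Psi_{t-1}(y,P)\big].\tag{3}$$
We write $u_{r,t}$ when the rule is $w_r$. The proof shows that these utilities are finite at every state that occurs.

**Algorithm 1 (Best responses with a final lottery).**

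1. Set $y_r=P_r=0$ for every resource.
2. In round $t$, each agent does the following $Q$ times on its turn. It announces an action $a_i\in\mathcal A_i$ maximizing $\sum_{r\in a_i}u_{r,t}(y_r,P_r)$, and then $y_r$ increases by $\phi_t/Q$ for each $r\in a_i$.
3. At the end of round $t$, each $P_r$ increases by $u_{r,t}(y_r,P_r)$.
4. Each agent independently plays one of its announcements, giving probability $\phi_t/Q$ to each one from round $t$.

Thus $y_r$ is the expected load of a resource and $P_r$ is the sum of its end-of-round utilities. The design depends on $\mathcal W$, $\kappa$ and $Q$, but not on the number of agents or their action sets.

**Proposition 1.** *Algorithm 1 has efficiency at least $\rho_\kappa(\mathcal W)-1/Q$, for every order of play and every tie-breaking rule.*

The converse holds even when the protocol may ignore which agent owns which action.

**Proposition 2.** *Fix $\mathcal W$, $\kappa$ and $\varepsilon>0$. There are constants $n$ and $c>0$ such that, for any predetermined orders of play and every large power of two $M$, some random game has the following properties.*

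1. *It has $n$ agents, $O(\log M)$ resources with rules in $\mathcal W$, and at most $M^\kappa$ nonempty actions per agent.*
2. *For every $\kappa$-round protocol with at most $cM$ bits, with probability at least $1-\varepsilon$ the optimum is positive and the outcome has welfare at most $(\rho_\kappa(\mathcal W)+\varepsilon)\max_{a\in\mathcal A}W(a)$.*

*This remains true if the outcome may be any list of at most $n$ actions from $\bigcup_i\mathcal A_i$, with repetitions.*

Hence any constant improvement over (1) requires $2^{\Omega(|\mathcal R|)}$ bits, whatever the computing power of the agents.

## IV. Closed Forms and Long Term Performance

The basis rules of [1] are the *$b$-covering rules*
$$w^b(j)=(1-C)j+C\min\{j,b\}.$$
For these rules a constant demand is the worst case in (1). Let
$$\Delta(\kappa,b)=\binom{\kappa+b}{b}\frac{\kappa^\kappa\,b^b}{(\kappa+b)^{\kappa+b}}.$$

**Theorem 2.** *For all integers $\kappa,b\ge1$ and all $C\in[0,1]$,*
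$$\mathrm{Eff}^{\rm com}(\{w^b\};\kappa)=1-C\,\Delta(\kappa,b).$$
*If $\mathcal W$ consists of all submodular rules of curvature at most $C$, then $\mathrm{Eff}^{\rm com}(\mathcal W;\kappa)=1-C\,\Delta(\kappa,1)$.*

Four constants from separate lines of work are boundary cases.

| Case | $\Delta(\kappa,b)$ | Earlier appearance |
|---|---|---|
| $\kappa=1$ | $(b/(b+1))^b$ | one-round utility design [1] |
| $b=1$ | $(\kappa/(\kappa+1))^\kappa$ | multi-pass thresholding [8] |
| $\kappa\to\infty$ | $b^be^{-b}/b!$ | maximum multi-coverage [6] |
| $b\to\infty$ | $\kappa^\kappa e^{-\kappa}/\kappa!$ | multi-pass water-filling [12] |

By the first row, the deterministic one-round designs of [1] for $w^b$ are optimal among all subexponential one-round protocols.

For a general rule, let $\alpha(w)=\inf_{b\in\{1,2,\dots\}}\bar w(b)/w(b)$ be its *Poisson concavity ratio*. For sublinear $w$, this is the best polynomial-time ratio for concave coverage unless P = NP [7].

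**Theorem 3.** *For every submodular rule $w$ and every $\kappa\ge1$,*
$$\Big(1-\frac{\kappa^\kappa e^{-\kappa}}{\kappa!}\Big)\alpha(w)\ \le\ \mathrm{Eff}^{\rm com}(\{w\};\kappa)\ \le\ \alpha(w).$$
*The factor on the left is the largest one that holds for all rules.*

Stopping after $\kappa$ rounds therefore costs at most a fraction $1/\sqrt{2\pi\kappa}$ of the limiting guarantee.

## V. Streaming Guarantees

In *concave coverage*, every resource has the same rule $w$, with $w(1)=1$. The input is a stream of $N$ subsets of a known set $\mathcal R$. After reading the stream $\kappa$ times, the algorithm must write out at most $k$ of its sets, with the aim of maximizing $W$. Maximum coverage is the case $w(j)=\min\{j,1\}$. We restrict memory but not running time.

**Theorem 4.** *Fix a submodular rule $w$ with $w(1)=1$, an integer $\kappa\ge1$ and $\varepsilon\in(0,1)$.*

1. *A deterministic $\kappa$-pass algorithm achieves ratio $\rho_\kappa(\{w\})-\varepsilon$ with memory polynomial in $k$, $|\mathcal R|$ and $\log N$.*
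2. *For some constant $k$, every randomized $\kappa$-pass algorithm with expected ratio $\rho_\kappa(\{w\})+\varepsilon$ needs $\Omega(N^{1/\kappa})$ bits of memory, even when $|\mathcal R|=O(\log N)$.*

For maximum coverage, Theorem 2 gives the threshold
$$1-\Big(\frac{\kappa}{\kappa+1}\Big)^\kappa=1-\frac1e-\frac1{2e\kappa}+O(\kappa^{-2}).$$
Coverage functions are monotone submodular. So the ratio of [8] is also optimal for monotone submodular maximization with $o(N^{1/\kappa}/\log N)$ words of memory, in the usual model where only stored elements can be evaluated.

## VI. Illustrative Example

Suppose that each sensor in a network chooses a region to observe, and that a location benefits equally from each of its first $b$ observations and not from further ones. This is the rule $w^b$ with $C=1$. Theorem 2 gives the following optimal guarantees.

| | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=5$ | $\kappa\to\infty$ |
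|---|---|---|---|---|---|
| $b=1$ | 0.500 | 0.556 | 0.578 | 0.598 | 0.632 |
| $b=2$ | 0.556 | 0.625 | 0.654 | 0.681 | 0.729 |
| $b=5$ | 0.598 | 0.681 | 0.718 | 0.754 | 0.825 |

For instance, with $b=5$ a guarantee of $70\%$ can be reached in three rounds. No subexponential protocol reaches it in two.

The design is explicit in this case (Appendix E). The lottery is uniform, the counter $P_r$ is not needed, and
$$u_t(y)=Q\big[G_{t-1}\big(y+\tfrac1{\kappa Q}\big)-G_{t-1}(y)\big],\qquad G_t(y)=\mathbb E\,\bar w^b\Big(y+\frac b\kappa\sum_{j>t}\tau_j\Big).\tag{4}$$
A sensor thus values a location by its marginal contribution against the present load plus a random forecast of the load still to come.

## VII. Conclusion

For submodular resource allocation with a predetermined order of play, we determined the best efficiency that subexponential communication can guarantee in any fixed number of rounds. Utility design with memory and a lottery approaches this limit for every welfare rule. The same limit governs small-memory streaming.

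Formula (1) is infinite-dimensional, and we give no efficient method for computing it or the utilities (3) for an arbitrary rule. The impossibility result uses action sets exponential in the number of resources, and it does not cover random or adaptively chosen orders of play.

## Appendix

The proofs are arranged as follows.

- (A) gives a Poisson comparison and the properties of the value functions.
- (B) proves Proposition 1.
- (C) constructs the hard games and bounds their welfare.
- (D) proves Proposition 2 and Theorem 1.
- (E) proves Theorems 2 and 3.
- (F) proves Theorem 4.

*Notation.* We write $[M]=\{1,\dots,M\}$ and $\phi\cdot Y=\sum_t\phi_tY_t$. Prefixes of a sequence are $s_{<t}$ and $s_{\le t}$, and juxtaposition denotes concatenation.

Two elementary facts are used repeatedly. For bounded measurable $g$,
$$\mathbb E\int_0^{\tau_t}g(x)\,dx=\mathbb E\,g(\tau_t),\tag{5}$$
so that $\mathbb EY_t=\mathbb EZ$. Also, every submodular rule has the form
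$$w(x)=c_0x+\sum_{b\ge1}c_b\min\{x,b\},\tag{6}$$
where $c_0$ is its limiting increment and $c_b=2w(b)-w(b-1)-w(b+1)\ge0$.

### A. Poisson Comparison and Value Functions

**Lemma 1.** *Let $X$ be a finite sum of independent nonnegative integer random variables $X_i$ with finite means.*

1. *If every $X_i\le1$, then $\mathbb E\,w(X)\ge\bar w(\mathbb EX)$.*
2. *If $\Pr[X_i>0]\le\delta<1$ for every $i$, then $\mathbb E\,w(X)\le\bar w(\mathbb EX)/(1-\delta)$.*

*Proof.* Replace the summands by independent Poisson variables one at a time. By (6), applied to $w(j+\cdot)-w(j)$, it suffices to compare means and expectations of $\min\{\cdot,b\}$. Let $\mu=\mathbb EX_i$.

In the first case, $\mathbb E\min\{X_i,b\}=\mu\ge\mathbb E\min\{\mathrm{Poi}(\mu),b\}$.

In the second case, put $\mu'=\mu/(1-\delta)$. Throwing $\mathrm{Poi}(\mu')$ balls into $b$ bins and counting occupied bins gives
$$\mathbb E\min\{\mathrm{Poi}(\mu'),b\}\ge b(1-e^{-\mu'/b})\ge\frac{b\mu}{b(1-\delta)+\mu}\ge\min\{\mu,b\delta\}\ge\mathbb E\min\{X_i,b\}.$$
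Hence $\mathbb E\,w(X)\le\bar w(\mathbb EX/(1-\delta))$, and concavity finishes the proof. ∎

**Lemma 2.** *The functions $\Psi_t$ take values in $[-\infty,\infty)$, are jointly concave, and satisfy the following.*

- *(a) For $y'\ge y$, we have $\Psi_t(y,P)\le\Psi_t(y',P)\le\Psi_t(y,P)+\bar w(y')-\bar w(y)$.*
- *(b) $\Psi_0(0,0)=0$, and $\Psi_\kappa(y,P)\le\bar w(y)+Px-\rho\,w(x)$ for all $x\ge0$.*
- *(c) If $\Psi_{t-1}(\cdot,P)$ is finite and $p\ge\phi_t\,\partial_y^+\Psi_{t-1}(y,P)$, then $\Psi_t(y,P+p)\ge\Psi_{t-1}(y,P)$.*

*Proof.* Let $F_t(z;y,P)$ denote the expression in braces in (2). It is jointly concave in $(y,P)$ and satisfies (a), and both properties pass to the infimum. Part (b) follows from the definition of $\rho$ and from taking constant demands.

For (c), let $z'$ be a demand depending only on $\tau_{>t}$, with mean $\zeta$. Let $z''$ depend only on $\tau_{\ge t}$, and let $\eta>0$. Define a demand $z$ that equals $z'$ when $\tau_t\le\eta$ and equals $z''(\tau_t-\eta,\tau_{>t})$ otherwise.

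In the first case $Y_t\le\zeta\eta$. In the second, $\tau_t-\eta$ is again exponential, and $Y_t$ is $\zeta\eta$ plus the corresponding load for $z''$. With $y'=y+\phi_t\zeta\eta$, this gives
$$\Psi_{t-1}(y,P)\le(1-e^{-\eta})F_t(z';y',P)+e^{-\eta}F_{t-1}(z'';y',P).$$
Take the infimum over $z''$. Concavity gives $\Psi_{t-1}(y',P)\le\Psi_{t-1}(y,P)+p\zeta\eta$, and so
$$\Psi_{t-1}(y,P)\le F_t(z';y',P)+\frac{\eta}{e^\eta-1}\,p\zeta.$$
As $\eta\to0$, the right side tends to $F_t(z';y,P+p)$. The infimum over $z'$ gives (c). ∎

Suppose that $\Psi_{t-1}(\cdot,P)$ is finite. Then $u_t(\cdot,P)$ is nonincreasing, takes values in $[0,\phi_tw(1)]$, and satisfies $u_t(y,P)\ge\phi_t\partial_y^+\Psi_{t-1}(y+\phi_t/Q,P)$. Applying (c) at $y+\phi_t/Q$ and then (a) yields
$$\Psi_t\big(y,P+u_t(y,P)\big)\ge\Psi_{t-1}(y,P)-\phi_t\,w(1)/Q.\tag{7}$$
By (a), (b), (7) and induction on $t$, all values used in Algorithm 1 are finite.

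### B. Proof of Proposition 1

Let $a^{\rm opt}$ be optimal and put $x_r=|a^{\rm opt}|_r$. Let $(y_r^t,P_r^t)$ be the state after round $t$. Let $D_r$ be $1/Q$ times the total utility that resource $r$ contributes to announced actions. By (3), with the value functions of $w_r$,
$$D_r=\sum_t\big[\Psi_{t-1}(y_r^t,P_r^{t-1})-\Psi_{t-1}(y_r^{t-1},P_r^{t-1})\big].$$

Utilities do not increase during a round. Each announcement of agent $i$ in round $t$ therefore earns at least the end-of-round utility of $a_i^{\rm opt}$, which is $\sum_{r\in a_i^{\rm opt}}(P_r^t-P_r^{t-1})$. Summing gives
$$\sum_rD_r\ge\sum_rx_rP_r^\kappa.\tag{8}$$

Summing (7) over the rounds gives $\Psi_\kappa(y_r^\kappa,P_r^\kappa)\ge D_r-w_r(1)/Q$. If $x_r\ge1$, then $w_r(1)\le w_r(x_r)$, and Lemma 2(b) gives
$$\bar w_r(y_r^\kappa)\ge(\rho-1/Q)\,w_r(x_r)+D_r-x_rP_r^\kappa.$$
If $x_r=0$, the same inequality holds because $D_r\le\bar w_r(y_r^\kappa)$ by Lemma 2(a).

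Sum over $r$ and use (8) to obtain $\sum_r\bar w_r(y_r^\kappa)\ge(\rho-1/Q)W(a^{\rm opt})$. Under the lottery, $|a|_r$ is a sum of independent indicators with mean $y_r^\kappa$. Part 1 of Lemma 1 completes the proof. ∎

### C. Construction of the Hard Games

*Choice of demands.* Put $\rho'=\rho_\kappa(\mathcal W)+\varepsilon$. For each $\phi$, some pair $(w,z)$ makes
$$\mathbb E\,\bar w(\phi\cdot Y)-\rho'\,\mathbb E\,w(Z)\tag{9}$$
negative. By (5), two demands satisfy $\mathbb E|Y_t-Y_t'|\le\mathbb E|Z-Z'|$. Hence (9) is continuous in $Z\in L^1$. We may therefore take $z$ to have bounded support and to be constant on the half-open cubes of a dyadic grid.

Expression (9) is continuous and concave in $\phi$. By compactness, finitely many pairs suffice for all $\phi$. The minimax theorem then gives a distribution over these pairs under which the average of (9) is negative for every $\phi$. From now on $(w,z)$ is drawn from this distribution, and $V=\mathbb E\,w(Z)>0$.

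Choose the following constants in order:

- an integer $J$ bounding all the demands;
- a small mesh $\eta$ refining all the grids, with $\delta=1-e^{-\eta}$;
- an integer $T$ such that all demands vanish outside $[0,T\eta)^\kappa$;
- a large integer $L_0$, with $L=L_0+T$.

For $\eta$ small enough and $L_0$ large enough,
$$V':=\frac{(L/L_0)^\kappa}{1-\delta}\max_\phi\mathbb E\,\bar w(\phi\cdot Y+\eta J)<\rho'V.$$
Fix $\gamma>0$ with
$$V'+2\gamma\le\rho'(V-\gamma).\tag{10}$$

*The tree.* A node of depth $t\le\kappa$ is a pair $(s,v)$, where $s$ is a sequence of $t$ positive integers and $v\in[M]^t$. For $t<\kappa$, its children are the nodes $(s\ell,v\mu)$ with $\ell\ge1$ and $\mu\in[M]$.

For each such node and each $\ell$, draw an independent uniform *pointer* $\pi(s\ell,v)\in[M]$. Call $(s\ell,\,v\,\pi(s\ell,v))$ the $\ell$th *selected child*. The root is *planted*, and so is every selected child of a planted node. Each $s$ thus occurs in exactly one planted node.

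*The resources.* There are $m$ ordinary resources. Each independently draws:

- a pair $(w,z)$, where $w$ is its welfare rule;
- offsets $\xi=(\xi_1,\dots,\xi_\kappa)$ uniform in $[L_0]^\kappa$, and a phase $\xi_0$ uniform in $[0,J)$;
- independent *marks*, where a node $(s,v)$ of depth $t\ge1$ is marked with probability $\delta$ if $s_t\ge\xi_t$, and is unmarked otherwise.

A resource *reaches* the root. It reaches a child $(s\ell,v\mu)$ of a reached node if it marks that child and marks none of the selected children numbered below $\ell$.

Almost surely, a resource reaches exactly one planted node at each depth. Write the sequence $s$ of the planted leaf that it reaches as $\xi+\sigma$. The $\sigma_t$ are independent, with $\Pr[\sigma_t=d]=\delta(1-\delta)^d$ for $d\ge0$. They are also independent of $(w,z,\xi,\xi_0)$ and of the pointers. We may therefore couple them so that $\sigma_t=\lfloor\tau_t/\eta\rfloor$ and $Z=z(\eta\sigma)$.

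Add $\log_2M$ further resources carrying any one of the chosen rules. Their subsets are called *tags* and are identified with $[M]$.

*The agents.* There are $n=JL^\kappa$ agents, named $(s,j)\in[L]^\kappa\times[J]$. We assign names so that, in round $t$, agents with the same $s_{<t}$ move in nondecreasing order of $s_t$. To do this, split the agents into $L$ equal consecutive blocks in the order of round 1, split each block in the order of round 2, and so on.

For each $v\in[M]^\kappa$, agent $(s,j)$ has an action $a(s,j,v)$. It consists of an independent uniform tag, together with all ordinary resources that reach $(s,v)$ and satisfy
$$(j+\xi_0)\bmod J<z\big(\eta(s-\xi)\big).\tag{11}$$
The action is *planted* if $(s,v)$ is planted, and is a *decoy* otherwise. Agents may be told the labels $v$ of their actions.

**Lemma 3.** *Let $m=A\log_2M$ for a sufficiently large integer constant $A$. With probability $1-o(1)$ as $M\to\infty$, the planted joint action has welfare at least $m(V-\gamma)$, and every list of at most $n$ decoys has welfare at most $m(V'+2\gamma)$.*

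*Proof.* Fix the pointers. The ordinary resources are then independent and identically distributed, so we first compute the expected welfare of one of them.

*Planted actions.* The resource can lie in the planted action of $(s,j)$ only if $s=\xi+\sigma$. This sequence belongs to $[L]^\kappa$ whenever $Z>0$. The number of $j$ satisfying (11) is $\lfloor Z\rfloor$ or $\lceil Z\rceil$, with mean $Z$ over the phase. The expected welfare is therefore $V$.

*Decoys.* Fix a list of at most $n$ decoy labels $(s,j,v)$. The *branch* of a decoy is the first unplanted node on the path to $(s,v)$, and its *level* is the depth of that node. Distinct branches have disjoint subtrees, and these contain no planted nodes.

Condition on $(w,z,\xi,\xi_0)$ and on the marks of all planted nodes. The loads that distinct branches place on the resource are now independent. Each is zero unless the branch itself is marked, which has probability at most $\delta$. By part 2 of Lemma 1, the conditional expected welfare is at most $\bar w(\Lambda)/(1-\delta)$, where $\Lambda$ is the conditional mean load.

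Consider a decoy of level $t$ and put $d=s-\xi$. The resource can reach its leaf only if $d\ge0$, $d_{<t}=\sigma_{<t}$ and $d_t\le\sigma_t$. In that case it does so with conditional probability
$$\delta\prod_{i>t}\delta(1-\delta)^{d_i}.$$
In particular, $\Lambda$ depends only on $(z,\xi,\xi_0,\sigma)$.

Now average over the offsets and the phase, keeping $(w,z,\sigma)$ fixed. Each value of $d$ has probability at most $L_0^{-\kappa}$, and (11) then holds with probability $z(\eta d)/J$. Summing over $d_{>t}$ turns $z$ into $z_t$. The decoy's average contribution to $\Lambda$ is thus at most
$$\frac{\delta}{JL_0^\kappa}\sum_{d_t=0}^{\sigma_t}z_t(\eta\sigma_{<t},\eta d_t)\le\frac{Y_t+\eta J}{JL_0^\kappa},$$
where we used $\delta\le\eta$ and $z\le J$. This bound depends only on the level of the decoy, not on its agent.

Let $n_t$ be the number of listed decoys of level $t$, and choose a probability vector with $\phi_t\ge n_t/n$. The average of $\Lambda$ is at most $(L/L_0)^\kappa(\phi\cdot Y+\eta J)$. By Jensen's inequality and concavity, the expected welfare of the resource is at most $V'$.

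*Concentration.* Each resource contributes at most $\omega$, the largest value of $w(n)$ among the chosen rules. There are at most $(nM^\kappa+1)^n$ lists. By Hoeffding's inequality, the ordinary welfare of a given list, or of the planted joint action, deviates from its mean by more than $\gamma m$ with probability at most $2e^{-2\gamma^2m/\omega^2}$. For large $A$, the union bound is $o(1)$, and the tags add at most $\omega\log_2M\le\gamma m$. ∎

### D. Proof of Proposition 2 and Theorem 1

**Lemma 4.** *Suppose that a $\kappa$-round protocol uses $B$ bits and outputs at most $n$ sets. For each agent, the probability that one of these sets equals its planted action is at most $n/M+\kappa\sqrt{B/M}$.*

*Proof.* Fix the agent $(s,j)$. For $t\le\kappa$ and $v\in[M]^{t-1}$, call $\pi(s_{\le t},v)$ the *secret at $v$*. For $v\in[M]^\kappa$, the secret at $v$ is the tag of $a(s,j,v)$. Condition on all other randomness, including the marks and the protocol's random string. The protocol is now deterministic, and the secrets are independent and uniform in $[M]$.

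The actions of an agent $(s',j')$ involve only the pointers $\pi(s'_{<t}\ell,\cdot)$ with $\ell<s'_t$. For $t\le\kappa$, let *team $t$* consist of the agents with $s'_{<t}=s_{<t}$ and $s'_t>s_t$. Let team $\kappa+1$ be the agent $(s,j)$. Then the actions of team $t$ depend only on the secrets at sequences of length $t-1$, which we call that team's input. The actions of agents in no team depend on no secrets. By our naming of the agents, in round $t$ all teams above $t$ finish before team $t$ speaks.

Let $v_0$ be the empty sequence, and obtain $v_t$ by appending to $v_{t-1}$ its secret. The tag of the planted action is the secret at $v_\kappa$. Finding it is a tree pointer jumping problem [20], [21], and we include a proof of the bound that we need.

Given the board at any time, the teams' inputs are independent, and each is uniform on the values consistent with that team's own messages. Conditioning further on $v_t$ restricts only the inputs of teams $1,\dots,t$.

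For a board $H$, let $e(H,v)$ be the total variation distance from uniform of the joint law, given $H$, of the secrets at $v$ and its extensions. Let $H_t$ be the board after round $t$, and put $e_t=\mathbb E\,e(H_t,v_t)$. Then $e_0=0$.

Let $H_t'$ be the board in round $t$ just after the teams above $t$ finish. Those teams do not speak again in the round, so $e(H_t,v)=e(H_t',v)$ for $v\in[M]^t$. Team $t$ has not yet spoken in the round. So, given $(H_t',v_{t-1})$, the secret at $v_{t-1}$ is within $e(H_{t-1},v_{t-1})$ of uniform. Since $e$ takes values in $[0,1]$,
$$e_t\le e_{t-1}+\mathbb E\Big[\frac1M\sum_{\mu\in[M]}e(H_t',v_{t-1}\mu)\Big].$$

Given a board $H$, the secrets have relative entropy $\ln(1/\Pr[H])$ from uniform. For any $v$, the $M$ subtrees rooted at the sequences $v\mu$ are disjoint, so their relative entropies sum to at most this amount. Its expectation is at most $B\ln2$. Pinsker's and Jensen's inequalities now give $e_t\le e_{t-1}+\sqrt{B/M}$.

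Thus, given the final board, the planted tag is on average within $\kappa\sqrt{B/M}$ of uniform. The output contains at most $n$ tags, which proves the claim. ∎

*Proof of Proposition 2.* Let $B\le cM$. By Lemma 4, some planted action is output with probability at most $n^2/M+n\kappa\sqrt c$. This is below $\varepsilon/2$ for small $c$ and large $M$.

Otherwise every feasible nonempty output is a decoy. By Lemma 3 and (10), except with probability $o(1)$, the outcome then has welfare at most $\rho'$ times the planted welfare, which is positive. ∎

*Proof of Theorem 1.* Algorithm 1 is a protocol with $\kappa Qn|\mathcal R|$ bits. Letting $Q$ grow in Proposition 1 gives $\mathrm{Eff}^{\rm com}\ge\rho_\kappa$.

On the games of Proposition 2, a subexponential protocol uses $M^{o(1)}$ bits. For large $M$, its expected ratio is therefore at most $\rho_\kappa+2\varepsilon$ on average, and hence on some game. Let $\varepsilon\to0$. ∎

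### E. Proof of Theorems 2 and 3

Write $\bar Y=\frac1\kappa\sum_tY_t$ and $\bar\tau=\frac1\kappa\sum_t\tau_t$.

**Lemma 5.** *Let $f$ be concave, nondecreasing and Lipschitz on $[0,\infty)$, with $f(0)=0$. For every demand and every $b>0$,*
$$\mathbb E f(\bar Y)\ge\frac{\mathbb E f(b\bar\tau)}{b}\;\mathbb E\min\{Z,b\}.$$

*Proof.* Put $G_t(y)=\mathbb Ef\big(y+\frac b\kappa\sum_{j>t}\tau_j\big)$ and $p_t=G_{t-1}'/\kappa$. Each $p_t$ is nonnegative and nonincreasing, and (5) gives
$$G_{t-1}-G_t=b\,p_t.\tag{12}$$
Let $y_t=\frac1\kappa\sum_{j\le t}Y_j$. The chain rule and (5), applied conditionally on $\tau_{<t}$, give
$$\mathbb E\big[G_{t-1}(y_t)-G_{t-1}(y_{t-1})\big]=\mathbb E\big[z_t(\tau_{\le t})\,p_t(y_t)\big]=\mathbb E\big[Z\,p_t(y_t)\big].$$
Combining this with (12) and summing over $t$,
$$\mathbb Ef(\bar Y)=G_0(0)+\mathbb E\Big[(Z-b)\sum_tp_t(y_t)\Big].$$
By (12), $0\le\sum_tp_t(y_t)\le\sum_tp_t(0)=G_0(0)/b$. The right side is therefore at least $G_0(0)\big(1-\mathbb E(b-Z)_+/b\big)$, as required. ∎

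*Proof of Theorem 2.* The variable $X=\mathrm{Poi}(b\bar\tau)$ is negative binomial, with
$$q_j=\Pr[X=j]=\binom{\kappa+j-1}{j}\frac{\kappa^\kappa b^j}{(\kappa+b)^{\kappa+j}}.$$
These probabilities satisfy $(j+1)q_{j+1}-jq_j=\frac{\kappa}{\kappa+b}(b-j)q_j$. Summing over $j<b$ gives $\mathbb E(b-X)_+=\frac{\kappa+b}{\kappa}\,bq_b=b\,\Delta(\kappa,b)$, so
$$\mathbb E\min\{X,b\}=b\,(1-\Delta(\kappa,b)).\tag{13}$$

For the upper bounds, take the rule $w^b$ and the demand $z\equiv b$, so that $Y_t=b\tau_t$. The numerator in (1) is concave and symmetric in $\phi$, so it is largest at the uniform vector. By (13), the ratio there is $1-C\Delta(\kappa,b)$. The curvature class contains $w^1$, which gives its upper bound.

For the lower bounds, take $\phi$ uniform. Apply Lemma 5 to the Poisson average of each term $\min\{\cdot,b\}$ in (6), and use $\mathbb E\bar Y=\mathbb EZ$ for the linear term. With (13), this gives
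$$\mathbb E\,\bar w(\bar Y)\ge\mathbb E\,w(Z)-\sum_{b\ge1}c_b\,\Delta(\kappa,b)\,\mathbb E\min\{Z,b\}.\tag{14}$$
For $w=w^b$, the subtracted sum is at most $C\Delta(\kappa,b)\,\mathbb E\,w^b(Z)$.

For a general rule of curvature at most $C$, note that
$$\frac{\Delta(\kappa,b+1)}{\Delta(\kappa,b)}=\frac{(1+1/b)^b}{(1+1/(\kappa+b))^{\kappa+b}}<1.$$
Also $c_0Z\ge(1-C)w(1)Z\ge(1-C)w(Z)$. The subtracted sum in (14) is therefore at most $\Delta(\kappa,1)\,\mathbb E[w(Z)-c_0Z]\le C\Delta(\kappa,1)\,\mathbb E\,w(Z)$. Theorem 1 completes the proof. ∎

*The explicit design (4).* Take $f=\bar w^b$ in Lemma 5, so that $G_0(0)=b\rho$. In Algorithm 1, use uniform $\phi$ and replace $\Psi_t(y,P)$ by $G_t(y)+b(P-\rho)$. By (12), these functions have all the properties in Lemma 2, except that the inequality in (b) requires $\rho(1-C)\le P\le\rho$. Appendix B uses that inequality only at the final state. There it holds, because $(1-C)/\kappa\le u_t\le p_t(0)$ gives $1-C\le P\le\rho$.

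*Proof of Theorem 3.* For $z\equiv b$ and any $\phi$, Jensen's inequality bounds the ratio in (1) by $\bar w(b)/w(b)$. This gives the upper bound.

Since $\bar w$ is concave and $w$ is linear between integers, $\bar w\ge\alpha(w)\,w$ on $[0,\infty)$. Integrating the gamma density gives $\mathbb E\min\{\bar\tau,1\}=1-\kappa^\kappa e^{-\kappa}/\kappa!$. Applying Lemma 5 with $f=\min\{\cdot,b\}$ to each term of (6),
$$\mathbb E\,\bar w(\bar Y)\ge\alpha(w)\,\mathbb E\,w(\bar Y)\ge\alpha(w)\Big(1-\frac{\kappa^\kappa e^{-\kappa}}{\kappa!}\Big)\mathbb E\,w(Z).$$

For sharpness, take $w=\min\{\cdot,b\}$ and let $b\to\infty$. The two bounds just proved and Theorem 2 give $\alpha(w)=\lim_\kappa(1-\Delta(\kappa,b))=1-b^be^{-b}/b!$, which tends to one. Meanwhile $\Delta(\kappa,b)\to\kappa^\kappa e^{-\kappa}/\kappa!$. ∎

### F. Proof of Theorem 4

*Part 2.* Take the game of Proposition 2 with error $\varepsilon/3$, round-robin order, and the largest power of two $M$ such that $nM^\kappa\le N$. Concatenate the agents' action lists, pad with empty sets, and put $k=n$. The streaming optimum is at least $\max_{a\in\mathcal A}W(a)$.

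The agents can simulate an algorithm with $B$ bits of memory by writing its state on the board after each turn. This uses $\kappa nB$ bits. If $\kappa nB\le cM$, the last sentence of Proposition 2 bounds the expected ratio on some stream by $\rho_\kappa+2\varepsilon/3$. Hence $B=\Omega(N^{1/\kappa})$.

*Part 1.* Let $m=|\mathcal R|$, and set
$$Q=\lceil3m/\varepsilon\rceil,\qquad\gamma=\frac{\varepsilon}{3\kappa k},\qquad h=\lceil3\kappa k^2m/\varepsilon\rceil.$$
We maintain a state $(y_r,P_r)_r$, initially zero. During pass $t$, the utility of a set is $U(a)=\sum_{r\in a}u_t(y_r,P_r)\le m$.

In each pass, start one run from the current state for each threshold $\lambda\in\{0,\gamma,\dots,\lceil m/\gamma\rceil\gamma\}$. When a set $a$ arrives, the run repeats the following step at most $Q$ times, as long as $U(a)>\lambda$: it takes a fraction $1/Q$ of $a$ and increases its own copy of $y_r$ by $\phi_t/Q$ for each $r\in a$.

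The *mass* of a run is the total fraction it has taken. A run stops taking sets if its mass reaches $h$, and it is then called *capped*. At the end of the pass, each run updates its copy of $P$ as in Algorithm 1.

If the run with $\lambda=0$ has mass at most $k$, keep it. Otherwise let $\lambda$ be the largest threshold whose run has mass above $k$. This is not the top threshold, whose run takes nothing. Keep the convex combination of the runs $\lambda$ and $\lambda+\gamma$ that has mass exactly $k$, combining both their fractions and their states.

For the analysis, let $O$ be an optimal solution with loads $x_r$, and define the concave function
$$\Phi_t(y,P)=\sum_r\big[\Psi_t(y_r,P_r)-P_rx_r\big].$$
Consider a run with threshold $\lambda$ and mass $k'$. Let $D$ be $1/Q$ times the total utility of its steps, and let $U^{\rm end}$ denote its utilities at the end of the pass. By (3) and (7), its final value of $\Phi_t$ minus its initial value of $\Phi_{t-1}$ is at least
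$$D-\sum_{a\in O}U^{\rm end}(a)-\phi_tm/Q.$$

Suppose that the run is not capped. A set of $O$ that is fully taken contributes at least $U^{\rm end}(a)$ to $D$. Every other set of $O$ has $U^{\rm end}(a)\le\lambda$, and every step earns more than $\lambda$. Therefore
$$D-\sum_{a\in O}U^{\rm end}(a)\ge\lambda(k'-k).$$
A capped run satisfies this with an extra loss of at most $km$, and it has weight at most $k/h$ in the combination.

The two combined thresholds differ by $\gamma$, and the combined mass is $k$. By concavity, the state kept after pass $t$ satisfies
$$\Phi_t\ge\Phi_{t-1}-\gamma k-k^2m/h-\phi_tm/Q.$$
This also holds when the run with $\lambda=0$ is kept. In particular all values remain finite, and $\Phi_\kappa\ge-\varepsilon$ because initially $\Phi_0=0$. Unless all sets are empty, $W(O)\ge1$, so Lemma 2(b) gives
$$\sum_r\bar w(y_r)\ge\rho\,W(O)-\varepsilon\ge(\rho-\varepsilon)W(O).$$

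Let $\chi_a$ be the $\phi$-weighted average over the passes of the kept fractions of $a$. Then $0\le\chi_a\le1$, $\sum_a\chi_a\le k$, and $y_r=\sum_{a\ni r}\chi_a$. By part 1 of Lemma 1, taking each set independently with probability $\chi_a$ gives expected welfare at least $\sum_r\bar w(y_r)$.

For a monotone submodular function, pipage rounding [14] shows that some family of at most $k$ sets in the support of $\chi$ has at least this expected value. The algorithm outputs the best such family.

It stores only the steps of the runs, with the positions and contents of their sets, and these determine all states. There are at most $\kappa(\lceil m/\gamma\rceil+1)hQ$ steps, so the memory is polynomial in $k$, $m$ and $\log N$. ∎
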